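# When does a spatial function-on-function quantile regression exist?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spatial function-on-function quantile regression prescribes, at every site, the pointwise conditional quantiles of a curve given a weighted average of the neighboring curves. We ask when some joint distribution satisfies all these prescriptions, and answer the question for spline surfaces on a sufficiently fine grid. First, under a rank condition on the network and for smooth distributions with exponential tails, a solution exists if and only if a semidefinite system is feasible. That system involves only the average of the spillover surface over quantile levels. Second, we solve it for stable surfaces on reversible networks and for all surfaces on translation-invariant networks. In the latter case, the spillover eigenvalues must lie inside the convex hull of the reciprocal eigenvalues of the weight matrix. On strongly connected networks, a purely delayed spillover is possible exactly when the weights are not reversible. Third, every obstruction other than quantile crossing disappears if the extreme levels are left unspecified.

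## 1 Introduction

In an air-quality network, it is natural to describe the upper quantiles of the pollution curve at one station in terms of the curves recorded nearby. Fidan, Beyaztas and Bandyopadhyay (2026) do so with the model

$$
Q_\tau\{Y_i(t)\mid \widetilde Y_i,X_i\}=\int \widetilde Y_i(u)\rho_\tau(t,u)\,du+\int X_i(s)\beta_\tau(t,s)\,ds,\qquad \widetilde Y_i=\sum_jw_{ij}Y_j. \tag{1}
$$

The spillover surface $\rho_\tau$ may change with the level $\tau$, and it may carry pollution from one time to another. Those authors define the left side as a conditional quantile and report fitted curves as such. For estimation, they adopt a structural instrumental-variable interpretation.

This paper concerns the conditional statement itself. Each curve is the response in one equation and part of the regressor in others. The equations therefore cannot be realized recursively, as they can in a time series (Koenker and Xiao, 2006), and it is unclear whether any random field satisfies them.

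Compatibility of conditional specifications is a classical subject (Besag, 1974; Gelman and Speed, 1993; Arnold, Castillo and Sarabia, 1999). The closest existence results concern multivariate conditional autoregressions (Mardia, 1988; Gelfand and Vounatsou, 2003). Those fields are Gaussian, so their quantile slopes are constant in $\tau$, and they require a symmetry condition on the coefficients. Ali, Kolter and Tibshirani (2016) fit nodewise quantile models, with a focus on estimation. Wang et al. (2026) establish existence and uniqueness for a simultaneous system driven by empirical quantiles of neighbors' responses, which is a different problem.

Conditional autoregressions condition on all other sites, whereas (1) conditions on one average of them. We know of no earlier existence criterion for this situation. It also needs a different construction: Section 4 gives a model that has solutions, although no Markov random field has its quantiles as full conditionals.

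We establish three results. (i) Existence reduces exactly to a semidefinite system for $\int_0^1\rho_\tau\,d\tau$, with no smallness condition on the spillover or on its variation in $\tau$. (ii) That system has explicit spectral solutions, which show that the usual stability bound is neither necessary nor sufficient. (iii) On a compact range of levels, the model places no restriction beyond noncrossing on the joint law of the spline scores.

Section 2 fixes the model, Section 3 states the results, and Section 4 gives examples. Section 5 discusses limitations. The proofs are in the supplementary material.

## 2 Model and notation

We use the grid and spline form of (1), which is the form fitted by Fidan et al. (2026). The predictors are held fixed. The $n\times n$ matrix $W=(w_{ij})$ is nonnegative, with zero diagonal and unit row sums. We call $j$ a neighbor of $i$ if $w_{ij}>0$. The matrix is *reversible* if $\pi_iw_{ij}=\pi_jw_{ji}$ for some positive numbers $\pi_i$. Every row-normalized symmetric matrix is reversible.

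A curve is a vector $Y_i=(Y_{i1},\dots,Y_{iR})^\top$ of values at grid points $t_1<\dots<t_R$, and integrals are grid averages. Let $\phi_r\in\mathbb R^K$ contain the basis functions at $t_r$, normalized so that $R^{-1}\sum_r\phi_r\phi_r^\top=I_K$. Let $\Phi$ be the matrix with rows $\phi_r^\top$. Write

$$
\rho_\tau(t_r,t_p)=\phi_r^\top B_\tau\phi_p,\qquad \xi_i=R^{-1}\Phi^\top Y_i,\qquad S_i=\sum_jw_{ij}\xi_j .
$$

Thus $\xi_i$ is the score vector of $Y_i$, and $S_i$ is that of its spatial lag. Collecting the intercept and the predictor term in $a_{ir}(\tau)$ gives

$$
Q_\tau(Y_{ir}\mid\widetilde Y_i)=a_{ir}(\tau)+\phi_r^\top B_\tau S_i . \tag{2}
$$

The conditioning is on the entire lag curve. We take $a_{ir}(\tau)$ and $B_\tau$ to be continuous and integrable in $\tau$, and put

$$
B=\int_0^1B_\tau\,d\tau,\qquad \alpha_i=R^{-1}\sum_r\phi_r\int_0^1a_{ir}(\tau)\,d\tau .
$$

A *solution* is a square-integrable $Y=(Y_1,\dots,Y_n)$ that satisfies (2) almost surely for every $i$, $r$ and $\tau\in(0,1)$, and whose stacked score vector $\xi$ has nonsingular covariance. The last requirement is automatic if $Y$ has a density. It excludes, for example, constant lag scores, from which no spillover could be identified.

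We call $B$ *admissible for $W$* if there is a positive definite $nK\times nK$ matrix $\Sigma$ such that a vector $\xi$ with covariance $\Sigma$ satisfies

$$
\operatorname{Cov}(\xi_i-BS_i,\;S_i)=0,\qquad i=1,\dots,n. \tag{3}
$$

These equations are linear in $\Sigma$, so admissibility is a semidefinite feasibility problem.

## 3 Existence results

### 3.1 Reduction to the mean surface

Any solution has mean scores $\mu_i$ satisfying

$$
\mu_i=\alpha_i+B\sum_jw_{ij}\mu_j . \tag{4}
$$

Moreover, the functions

$$
q_{ir}(\tau)=a_{ir}(\tau)+\phi_r^\top B_\tau\sum_jw_{ij}\mu_j
$$

must be nondecreasing, since they are averages of conditional quantile functions. Our first assumption makes this requirement strict and adds smoothness and tail conditions.

**Assumption 1.** There is a constant $C\ge1$ such that:

(i) $|\phi_r|\le C$ for all $r$.

(ii) Equation (4) has a solution for which each $q_{ir}$, as a function of $x=\log\{\tau/(1-\tau)\}$, is three times continuously differentiable, with $C^{-1}\le q_{ir}'\le C$ and $|q_{ir}''|,|q_{ir}'''|\le C$.

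(iii) As a function of $x$, $B_\tau$ is bounded and has a bounded continuous derivative.

Part (i) holds for a fixed spline basis, uniformly over fine regular grids. Part (ii) allows skewed and multimodal laws that vary with site and time, provided that their tails decay exponentially. Part (iii) holds whenever $B_\tau$ is continuously differentiable on $[0,1]$.

**Assumption 2.** If real numbers $d_i,b_i,c_i$ satisfy

$$
\sum_i\{d_ix_i^2+b_ix_i(Wx)_i+c_i(Wx)_i^2\}=0\quad\text{for all }x\in\mathbb R^n, \tag{5}
$$

then $d_1=\dots=d_n=0$.

This is a rank condition on $W$ alone. Proposition 4.1 verifies it for several standard networks.

**Theorem 3.1.** *There is a number $R_0$, depending only on $C$, with the following property. Under Assumptions 1 and 2 and for $R\ge R_0$, model (2) has a solution if and only if $B$ is admissible for $W$. For every positive definite $\Sigma$ satisfying (3), the solution can be chosen to have a density on $\mathbb R^{nR}$ and score covariance proportional to $\Sigma$.*

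**Remark 3.1.** Necessity is elementary and uses neither assumption. The substance of the theorem is that the finitely many covariance equations (3) are the only obstruction to the continuum of conditional restrictions (2).

### 3.2 Admissible surfaces

We call $W$ *translation invariant* if the sites form a finite abelian group and $w_{ij}$ depends only on $j-i$. Define

$$
\Delta(W)=\operatorname{conv}\{1/\lambda:\ \lambda\ne0\text{ is an eigenvalue of }W\}\subset\mathbb C .
$$

**Theorem 3.2.**

*(a) If $W$ is reversible, every admissible $B$ is diagonalizable over $\mathbb R$. The converse holds when $B$ has spectral radius less than one.*

*(b) If $W$ is irreducible and not reversible, there is an open set $O\subset\mathbb C$, containing $[0,1)$ and depending only on $W$, such that every $B$ with spectrum in $O$ is admissible.*

*(c) Let $W$ be translation invariant. If $W$ is not symmetric, $B$ is admissible exactly when its spectrum lies in the interior of the polygon $\Delta(W)$. If $W$ is symmetric, $B$ is admissible exactly when it is diagonalizable over $\mathbb R$ with spectrum strictly between the endpoints of the interval $\Delta(W)$.*

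The mean surface $\bar\rho=\int_0^1\rho_\tau\,d\tau$ is *purely delayed* if it is nonzero and $\bar\rho(t_r,t_p)=0$ whenever $p\ge r$. In that case only earlier values of the lag affect the conditional mean.

**Corollary 3.1.** *Under the conditions of Theorem 3.1, let $W$ be irreducible and $\bar\rho$ purely delayed. Whatever the magnitude of $\bar\rho$, model (2) has a solution if and only if $W$ is not reversible.*

### 3.3 A trimmed range of levels

**Theorem 3.3.** *Fix $\tau_0\in(0,1/2)$. Suppose that Assumption 1(i) holds and that $R$ exceeds a constant depending only on $C$ and $\tau_0$. Let $W$ be arbitrary. Let $\mathsf P$ be any law of $\xi$ under which the right sides of (2) are almost surely nondecreasing on $[\tau_0,1-\tau_0]$. Then there is a field $Y$ with score law $\mathsf P$ that satisfies (2) for all $\tau\in[\tau_0,1-\tau_0]$. It is bounded if $\mathsf P$ has bounded support.*

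**Remark 3.2.** Under Assumption 1, every law concentrated sufficiently near $\mu$ qualifies. A strong spillover at all levels from 0.025 to 0.975 is therefore compatible with the spline projections of the curves being independent across sites.

## 4 Examples

**Proposition 4.1.** *Assumption 2 holds in each of the following cases.*

*(a) The neighbor graph is a rook grid of size at least $3\times3$, or an undirected graph with minimum degree at least two and no cycle of length three or four. The positive weights are arbitrary.*

*(b) The sites form a sufficiently large torus $\mathbb Z_\ell^d$, and the neighbors of $i$ are $i+\mathcal N$, for a fixed finite set $\mathcal N\subset\mathbb Z^d\setminus\{0\}$ with at least two elements. The positive weights are arbitrary.*

*(c) The neighbor graph contains a two-way cycle through all $n\ge5$ sites, and the weights before row normalization avoid a set of Lebesgue measure zero.*

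**The stability bound.** Take five sites on a cycle, with weights $1/2$ and $a_{ir}(\tau)=\log\{\tau/(1-\tau)\}$. Then $\Delta(W)=[1-\sqrt5,\,1+\sqrt5]$. On fine grids, the model with $B_\tau\equiv3I$ has a solution, although its spatial operator has norm three. If $B$ has a nonreal eigenvalue, there is no solution, however small $B$ is.

**A spillover in dispersion.** Keep the same $a_{ir}$ and take $B_\tau=(2\tau-1)I$. Then $B=0$ is admissible with $\Sigma=I$. On fine grids, solutions therefore exist for every network satisfying Assumption 2.

On no network, however, can a solution have these quantiles as its full conditionals. Suppose that one did. Choose $r$ with $\phi_r\neq0$ and put

$$
v=\phi_r^\top S_i,\qquad g=\mathbf 1\{Y_{ir}\le\log3\}-3/4 .
$$

Each $\xi_j$ would have mean zero given the other curves, so $\mathrm Ev=\mathrm E(vg)=0$. But (2) at $\tau=3/4$ makes $\mathrm E(g\mid\widetilde Y_i)$ negative when $v>0$ and nonnegative otherwise. Hence $v=0$ almost surely, contradicting nonsingularity. For $n=2$ the two kinds of conditioning coincide, so Assumption 2 cannot simply be deleted from Theorem 3.1.

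**Distance weights.** The simulation weights of Fidan et al. (2026) are proportional to $(1+|i-j|)^{-1}$ and hence reversible. They admit no solution with a purely delayed mean surface. Nearest-neighbor weights, as used in their application, are not reversible as soon as one neighbor relation is unreciprocated. We have not verified Assumption 2 for those two particular matrices.

## 5 Conclusion

Under our assumptions, existence of the conditional model depends on the spillover only through its average over quantile levels. The network decides which averages are possible. Reversible weights require a real diagonalizable spillover operator, while strongly connected irreversible weights permit delay of any strength.

The sufficiency proof has limits. It covers all sufficiently fine grids, but not continuous time. Assumption 1 excludes Gaussian tails and bounded supports. Assumption 2 excludes networks in which a site has a single neighbor, and complete graphs with equal weights. The constructed scores have small variance, with no lower bound uniform in $n$ or $R$, and the largest attainable variance remains unknown. None of our nonexistence statements concerns the structural instrumental-variable interpretation of (1).

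# Supplementary material

## S1 Auxiliary results

We split each curve into its spline projection and a remainder in

$$
\mathcal E=\{z\in\mathbb R^R:\Phi^\top z=0\}.
$$

Lemma S1.3 constructs remainders with prescribed marginals. Lemma S1.4 changes those marginals without changing the law of any lag.

**Lemma S1.1.** *Under Assumption 1(i), let $L\ge2$, $\varepsilon>0$ and $R\ge L^2(C^2+C^4)/\varepsilon^2$. Put $\bar\phi=R^{-1}\sum_r\phi_r$. The grid has a partition $A_1,\dots,A_L$ such that, for every $l$,*

$$
\Big|\frac LR\sum_{r\in A_l}\phi_r-\bar\phi\Big|\le\varepsilon,\qquad \Big\|\frac LR\sum_{r\in A_l}\phi_r\phi_r^\top-I\Big\|\le\varepsilon .
$$

*Proof.* Assign the points to classes independently and uniformly. Using the Frobenius norm for matrices, the sum of all the squared deviations has expectation at most $L^2(C^2+C^4)/R\le\varepsilon^2$. Some assignment does at least as well. ∎

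Let $m_{ir}=\int_0^1q_{ir}(\tau)\,d\tau$, and let $f_{ir}$ be the density with quantile function $q_{ir}-m_{ir}$. For small $\sigma\in\mathbb R^K$, let $k_{ir}(\cdot\mid\sigma)$ be the density with quantile function $q_{ir}(\tau)-m_{ir}+\phi_r^\top B_\tau\sigma$. Its mean is $\phi_r^\top B\sigma$.

**Lemma S1.2.** *Under Assumption 1, there is a constant $\kappa$, depending only on $C$, such that each $f=f_{ir}$ is positive, twice continuously differentiable, and satisfies*

$$
|f'|,|f''|\le\kappa f,\qquad \int e^{|y|/(2C)}f(y)\,dy\le\kappa,\qquad \min\Big\{\int_{-\infty}^yf,\int_y^\infty f\Big\}\le2Cf(y). \tag{S1}
$$

*For small $\sigma$, the density $k_{ir}(\cdot\mid\sigma)$ is well defined and continuous, and $k_{ir}(y\mid\sigma)/f_{ir}(y)=1+O(|\sigma|)$ uniformly in $y$.*

*Proof.* Work in the logit variable $x$ and omit subscripts. At $y=q(x)-m$,

$$
f(y)=\tau(1-\tau)/q'(x).
$$

The logarithm of the right side has two bounded derivatives in $x$, and $x$ has two bounded derivatives in $y$. This gives the first bound. The second holds because $f$ is the law of a centered $C$-Lipschitz function of a logistic variable. The third follows from $\min(\tau,1-\tau)\le2\tau(1-\tau)$.

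Adding $\phi_r^\top B_\tau\sigma$ changes both $q$ and $q'$ by $O(|\sigma|)$, uniformly in $x$. The function thus remains strictly increasing, and its inverse changes by $O(|\sigma|)$. The displayed formula now gives the last assertion. ∎

Call a density $F$ on a Euclidean space *regular* if it is positive and twice continuously differentiable, with first and second derivatives bounded by a constant times $F$. Products and finite mixtures of regular densities are regular. So are images under surjective linear maps, because the bound $F(z+h)\le e^{c|h|}F(z)$ justifies differentiating the marginal integral.

The next lemma is a smooth version, with several linear constraints, of joint mixability (Wang and Wang, 2016).

**Lemma S1.3.** *Under Assumption 1, if $R$ exceeds a constant depending only on $C$, then for each $i$ there is a regular density $F_i$ on $\mathcal E$ with coordinate marginals $f_{i1},\dots,f_{iR}$.*

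*Proof.* Omit $i$. Lemma S1.1 with $L=2$ and $\varepsilon=1/2$ gives a partition with $\Gamma_l=R^{-1}\sum_{r\in A_l}\phi_r\phi_r^\top\succeq I/4$. For $r\in A_l$ and any $p$, put

$$
c_{rp}=R^{-1}\phi_r^\top\Gamma_l^{-1}\phi_p .
$$

Then $|c_{rp}|\le4C^2/R\le1/2$ for large $R$. The linear map

$$
(T_lv)_r=v_r-\mathbf 1\{r\in A_l\}\sum_pc_{rp}v_p
$$

satisfies $\Phi^\top T_l=0$ and is the identity on $\mathcal E$. It therefore maps $\mathbb R^R$ onto $\mathcal E$.

Let $\mathcal K$ be the set of mean-zero probability laws $\nu$ on $\mathbb R$ with $\int e^{\kappa|y|}\nu(dy)\le3/2$. This set is nonempty, convex and weakly compact. Given $(\nu_1,\dots,\nu_R)\in\mathcal K^R$, define

$$
g_r=2f_r-f_r*\nu_r .
$$

By (S1), $f_r*\nu_r\le3f_r/2$, so $f_r/2\le g_r\le2f_r$. Also $|g_r'|,|g_r''|\le7\kappa g_r$. Thus $g_r$ is a regular density with mean zero.

For $l=1,2$, let $V^{(l)}$ have independent coordinates. For $r\in A_l$, give $(1-c_{rr})V_r^{(l)}$ the density $f_r$. For $r\notin A_l$, give $V_r^{(l)}$ the density $g_r$. The $r$th coordinate of $T_lV^{(l)}$ then has density $g_r$ if $r\notin A_l$. If $r\in A_l$, it has density $f_r*\nu_r'$, where $\nu_r'$ is the law of

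$$
N_r=-\sum_{p\ne r}c_{rp}V_p^{(l)}.
$$

We check that $\nu_r'\in\mathcal K$. Every $V_p^{(l)}$ is centered, and (S1) gives $\mathrm Ee^{|V_p^{(l)}|/(4C)}\le2\kappa$. Hence $\mathrm Ee^{uV_p^{(l)}}\le e^{C_1u^2}$ for $|u|\le1/(8C)$. For large $R$, independence gives $\mathrm Ee^{\pm2\kappa N_r}\le e^{C_2/R}$, where $C_1$ and $C_2$ depend only on $C$. Since $(e^{|y|}-1)^2\le e^{2y}+e^{-2y}-2$,

$$
\mathrm Ee^{\kappa|N_r|}\le1+(2e^{C_2/R}-2)^{1/2}\le3/2
$$

for large $R$.

The map $(\nu_r)\mapsto(\nu_r')$ is weakly continuous. Indeed, weak convergence of $\nu_r$ implies pointwise convergence of the densities $g_r$, and hence convergence in total variation. The Schauder–Tychonoff theorem states that a continuous self-map of a nonempty compact convex subset of a locally convex space has a fixed point. We may therefore choose $\nu_r'=\nu_r$ for all $r$.

The equal mixture of the laws of $T_1V^{(1)}$ and $T_2V^{(2)}$ has a regular density on $\mathcal E$. Its $r$th marginal is $(g_r+f_r*\nu_r)/2=f_r$. ∎

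Put $F=F_1\otimes\dots\otimes F_n$, a density on $\mathcal E^n$, and write $\widetilde Z_i=\sum_jw_{ij}Z_j$. The next proof adapts a device from tomography, where derivatives are used to produce functions invisible in finitely many projections (Smith, Solmon and Wagner, 1977).

**Lemma S1.4.** *In the setting of Lemma S1.3, suppose that Assumption 2 holds and $R>2C^2$. There is $\varepsilon_0>0$ with the following property. Let $h_{ir}$ be continuous mean-zero densities with $|h_{ir}-f_{ir}|\le\varepsilon_0f_{ir}$. Then there is a density $F_h\le3F/2$ on $\mathcal E^n$ under which, for all $i$ and $r$:*

*(i) $Z_{ir}$ has density $h_{ir}$ and is independent of the whole vector $\widetilde Z_i$;*

*(ii) $\widetilde Z_i$ has the same law as under $F$.*

*Proof.* Let $w_k$ be row $k$ of $W$, written as a column, and let $e_k$ denote a coordinate vector. By Assumption 2, for each $i$ there is a linear functional on quadratic forms that sends $x_k^2$ to $\mathbf 1\{k=i\}$ and annihilates every $x_k(Wx)_k$ and $(Wx)_k^2$. Equivalently, there is a symmetric matrix $M^{(i)}$ with

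$$
M^{(i)}_{kk}=\mathbf 1\{k=i\},\qquad e_k^\top M^{(i)}w_k=w_k^\top M^{(i)}w_k=0\quad\text{for all }k. \tag{S2}
$$

Let $P$ be the orthogonal projection onto $\mathcal E$. Then $P_{pp}=1-|\phi_p|^2/R>1/2$. The matrix $(P_{pq}^2)$ has row sums $P_{pp}$ and diagonal entries $P_{pp}^2$, so it is strictly diagonally dominant and invertible. For each $r$, we can thus choose a diagonal matrix $D$ such that $N^{(r)}=PDP$ satisfies

$$
N^{(r)}_{pp}=\mathbf 1\{p=r\}. \tag{S3}
$$

The symmetric matrix $M^{(i)}\otimes N^{(r)}$ has range in $\mathcal E^n$. Write it as $\sum_a\lambda_av_av_a^\top$ with $v_a\in\mathcal E^n$, and define the differential operator $\mathcal D_{ir}=\sum_a\lambda_a\partial_{v_a}^2$ on $\mathcal E^n$.

Next, put

$$
G_{ir}(y)=\int_{-\infty}^y(y-v)\{h_{ir}(v)-f_{ir}(v)\}\,dv .
$$

The two densities have equal mass and mean, so $G_{ir}$ and $G_{ir}'$ vanish at both infinities. Applying the last bound in (S1) twice gives

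$$
|G_{ir}''|\le\varepsilon_0f_{ir},\qquad |G_{ir}'|\le2C\varepsilon_0f_{ir},\qquad |G_{ir}|\le4C^2\varepsilon_0f_{ir}.
$$

Define

$$
u_{ir}(z)=F(z)\frac{G_{ir}(z_{ir})}{f_{ir}(z_{ir})},\qquad F_h=F+\sum_{i,r}\mathcal D_{ir}u_{ir}. \tag{S4}
$$

By regularity, $u_{ir}$ and its first two derivatives are bounded by a constant times $\varepsilon_0F$. Choose $\varepsilon_0$ so that $|F_h-F|\le F/2$.

Fix a site $k$ and a grid point $p$. For $\theta\in\mathbb R$ and $\zeta\in\mathbb R^R$, let $\omega=\theta e_k\otimes e_p+w_k\otimes\zeta$, so that $\omega^\top z=\theta z_{kp}+\zeta^\top\widetilde z_k$. Equations (S2) and (S3) give

$$
\omega^\top(M^{(i)}\otimes N^{(r)})\omega=\theta^2\,\mathbf 1\{i=k,\ r=p\}.
$$

Let hats denote Fourier transforms. All the derivatives involved are integrable, so integration by parts yields

$$
\widehat F_h(\omega)=\widehat F(\omega)-\theta^2\widehat u_{kp}(\omega).
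$$

Under $F$, the vectors $Z_k$ and $\widetilde Z_k$ are independent because $w_{kk}=0$. If $\psi_k$ is the characteristic function of $\widetilde Z_k$ under $F$, it follows that

$$
\widehat F_h(\omega)=\{\widehat f_{kp}(\theta)-\theta^2\widehat G_{kp}(\theta)\}\psi_k(\zeta)=\widehat h_{kp}(\theta)\psi_k(\zeta).
$$

At $\omega=0$ this shows that $F_h$ integrates to one. For general $\omega$ it proves (i) and (ii). ∎

## S2 Proof of Theorem 3.1

*Necessity.* For a solution, (2) holds almost surely at all rational levels simultaneously, and hence at all levels by left continuity. Integrating over $\tau$ and taking scores gives

$$
\mathrm E(\xi_i\mid\widetilde Y_i)=\alpha_i+BS_i .
$$

Since $S_i$ is a function of $\widetilde Y_i$, equation (3) follows.

*Sufficiency.* Take $R_0$ large enough for Lemmas S1.3 and S1.4, and let $\Sigma\succ0$ satisfy (3). Let $U$ be uniform on the unit ball of $\mathbb R^{nK}$, and set

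$$
\eta=\delta\Sigma^{1/2}U,\qquad \sigma_i=\sum_jw_{ij}\eta_j,\qquad \epsilon_i=\eta_i-B\sigma_i .
$$

By (3), $\epsilon_i$ and $\sigma_i$ are linear functions of $U$ with orthogonal row spaces. An orthogonal reflection of $U$ therefore fixes $\sigma_i$ and reverses the sign of $\epsilon_i$. This gives the familiar property of elliptical laws,

$$
\mathrm E(\epsilon_i\mid\sigma_i)=0. \tag{S5}
$$

For each value of $\eta$, define

$$
h_{ir}^\eta(y)=k_{ir}(y+\phi_r^\top\eta_i\mid\sigma_i)-(\phi_r^\top\epsilon_i)\,f_{ir}'(y+\phi_r^\top\eta_i).
$$

This function integrates to one. Its first moment is

$$
\phi_r^\top B\sigma_i-\phi_r^\top\eta_i+\phi_r^\top\epsilon_i=0 .
$$

By Lemma S1.2, $h_{ir}^\eta/f_{ir}=1+O(\delta)$ uniformly in $y$ and $\eta$. Fix $\delta>0$ small enough that these functions are densities to which Lemma S1.4 applies.

Given $\eta$, draw $Z$ from $F_{h^\eta}$. Formula (S4) shows that this is a measurable kernel. With $m_i=(m_{i1},\dots,m_{iR})^\top$, set

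$$
Y_i=m_i+\Phi\eta_i+Z_i .
$$

By (4), the score vector of $m_i$ is $\mu_i$. Thus $\xi_i=\mu_i+\eta_i$, and the score covariance is a positive multiple of $\Sigma$. The map $(\eta,Z)\mapsto Y$ is an affine bijection onto $\mathbb R^{nR}$, so $Y$ has a density. It is square integrable because $\eta$ is bounded and $F_{h^\eta}\le3F/2$.

It remains to compute the conditional laws. The lag $\widetilde Y_i$ generates the same $\sigma$-field as $(\sigma_i,\widetilde Z_i)$. Given $\eta$, Lemma S1.4 makes $\widetilde Z_i$ independent of $Z_{ir}$, with a law that does not depend on $\eta$. Hence $\widetilde Z_i$ is independent of the pair $(\eta,Z_{ir})$. The conditional density of $Y_{ir}-m_{ir}$ given $\widetilde Y_i$ is therefore

$$
\mathrm E\{k_{ir}(y\mid\sigma_i)-(\phi_r^\top\epsilon_i)f_{ir}'(y)\mid\sigma_i\}=k_{ir}(y\mid\sigma_i),
$$

by (S5). Consequently, for every $\tau$,

$$
Q_\tau(Y_{ir}\mid\widetilde Y_i)=q_{ir}(\tau)+\phi_r^\top B_\tau\sigma_i=a_{ir}(\tau)+\phi_r^\top B_\tau S_i .
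$$

This is (2). ∎

## S3 Proofs of Theorem 3.2 and Corollary 3.1

We work over $\mathbb C$. Let $J$ be a complex $m\times m$ matrix. For centered vectors $x_i\in\mathbb C^m$ with joint covariance $\Lambda=\mathrm E(xx^*)$, put $s_i=\sum_jw_{ij}x_j$ and

$$
\mathcal T_J(\Lambda)=\big(\mathrm E\{(x_i-Js_i)s_i^*\}\big)_{i\le n}.
$$

This extends to a real-linear map on Hermitian matrices. Call $J$ admissible if its kernel contains a positive definite matrix. For real $J$ this agrees with (3), because $\Lambda$ can be replaced by its real part.

Admissibility is preserved by similarity, through a change of basis at every site. It is preserved by direct sums, through independent fields. To prove that a matrix is admissible, it thus suffices to treat its Jordan blocks. We use two further facts.

1. A Jordan block with eigenvalue $\gamma$ is similar to matrices arbitrarily close to $\gamma I$.
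2. If a surjective linear map has a positive definite element $\Lambda$ in its kernel, so does every sufficiently close map $\mathcal T$. One such element is $\Lambda-\mathcal T^*(\mathcal T\mathcal T^*)^{-1}\mathcal T\Lambda$.

*Part (a).* Suppose that (3) holds. By reversibility,

$$
A=\sum_i\pi_i\operatorname{Cov}(\xi_i,S_i)=\sum_{i,j}\pi_iw_{ij}\operatorname{Cov}(\xi_i,\xi_j)
$$

is symmetric. Also $A=BV$, where $V=\sum_i\pi_i\operatorname{Cov}(S_i)\succ0$. Hence $B$ is similar to the symmetric matrix $V^{-1/2}AV^{-1/2}$. This is an averaged form of the symmetry condition of Mardia (1988).

For the converse, let $\gamma\in(-1,1)$ and $\Pi=\operatorname{diag}(\pi_i)$. The conditional autoregressive covariance $\Lambda=(\Pi-\gamma\Pi W)^{-1}$ of Besag (1974) is positive definite. Since $(I-\gamma W)\Lambda$ is diagonal, $x_i-\gamma s_i$ is uncorrelated with $s_i$. Thus $\gamma$ is admissible, and direct sums complete the argument.

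*Part (b).* Let $O$ be the set of scalars $\gamma$ for which $\mathcal T_\gamma$ maps onto $\mathbb C^n$ and has a positive definite element in its kernel. This set is open by fact 2.

Let $\gamma\in O$. For Hermitian $H$, we have $\mathcal T_{\gamma I}(\Lambda\otimes H)_i=\mathcal T_\gamma(\Lambda)_iH$. Hermitian matrices span $\mathbb C^{m\times m}$ over $\mathbb C$, so $\mathcal T_{\gamma I}$ is surjective. Taking $H=I$ gives a positive definite element of its kernel. By facts 1 and 2, every Jordan block at $\gamma$ is admissible.

It remains to prove that $[0,1)\subset O$. Fix $\gamma\in[0,1)$. The image of the positive definite cone under $\mathcal T_\gamma$ is a convex cone, and it suffices to show that this image is $\mathbb C^n$. Otherwise it lies in a closed half-space through the origin, so some $h\ne0$ satisfies

$$
\mathcal Q(x)=\operatorname{Re}\sum_ih_i(x_i-\gamma s_i)\bar s_i\ge0\quad\text{for all }x\in\mathbb C^n,\qquad s=Wx .
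$$

Suppose first that $\gamma>0$. We show that $\operatorname{Re}h=0$. If $A_-=\{i:\operatorname{Re}h_i<0\}$ is nonempty, let $x_i=\mathrm E_i\gamma^T$, where $T\ge0$ is the hitting time of $A_-$ for the Markov chain with transition matrix $W$. Then $x_i=1$ on $A_-$ and $x_i=\gamma s_i$ elsewhere. Irreducibility gives $0<s_i\le1$, so

$$
\mathcal Q(x)=\sum_{i\in A_-}(\operatorname{Re}h_i)(1-\gamma s_i)s_i<0,
$$

a contradiction. Hence $\operatorname{Re}h_i\ge0$ for all $i$. Now the inequalities $\mathcal Q(e_j)=-\gamma\sum_i(\operatorname{Re}h_i)w_{ij}^2\ge0$, for all $j$, force $\operatorname{Re}h=0$.

Whether $\gamma>0$ or $\gamma=0$, we therefore have

$$
\mathcal Q(x)=\operatorname{Re}\sum_{i,j}h_iw_{ij}x_i\bar x_j .
$$

This nonnegative Hermitian form has zero diagonal, so it vanishes. Thus $h_iw_{ij}+\bar h_jw_{ji}=0$, and $|h_i|w_{ij}=|h_j|w_{ji}$. The nonzero vector $(|h_i|)$ is then stationary for $W$, hence positive by irreducibility. This makes $W$ reversible, a contradiction.

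*Part (c).* The characters $\chi$ of the group form an orthogonal eigenbasis of $W$. Let $\lambda_\chi$ be the eigenvalues.

Suppose that $B$ is admissible and $c^\top B=\gamma c^\top$ for a nonzero complex vector $c$. The field $x_i=c^\top(\xi_i-\mathrm E\xi_i)$ has positive definite covariance, so its Fourier coefficients have variances $v_\chi>0$. Summing $\mathrm E\{(x_i-\gamma s_i)\bar s_i\}=0$ over $i$ gives

$$
\gamma=\frac{\sum_{\lambda_\chi\ne0}|\lambda_\chi|^2v_\chi\,\lambda_\chi^{-1}}{\sum_{\lambda_\chi\ne0}|\lambda_\chi|^2v_\chi}.
$$

The strictly positive convex combinations of a finite set form the relative interior of its convex hull. Hence $\gamma$ lies in the relative interior of $\Delta(W)$.

The set $\Delta(W)$ contains $1$. It also contains $0$, because $B=0$ is admissible. If $W$ is not symmetric, it has a nonreal eigenvalue, so $\Delta(W)$ is two-dimensional. If $W$ is symmetric, part (a) gives diagonalizability over $\mathbb R$. This proves necessity in both cases.

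For sufficiency, suppose that positive definite $m\times m$ matrices $H_\chi$ satisfy

$$
\sum_{\lambda_\chi\ne0}(\lambda_\chi^{-1}I-J)H_\chi=0. \tag{S6}
$$

Set $x_i=\sum_\chi\chi(i)u_\chi$, where the $u_\chi$ are centered and uncorrelated. Give $u_\chi$ covariance $|\lambda_\chi|^{-2}H_\chi$ if $\lambda_\chi\ne0$, and $I$ otherwise. The field has positive definite covariance, and $\mathrm E\{(x_i-Js_i)s_i^*\}$ is the left side of (S6). Thus $J$ is admissible.

If $\gamma$ lies in the relative interior of $\Delta(W)$, then (S6) with $J=\gamma I$ is solved by positive multiples of $I$. This settles the symmetric case. In the nonsymmetric case, the numbers $\lambda_\chi^{-1}-\gamma$ span $\mathbb C$ over $\mathbb R$. At $J=\gamma I$, the left side of (S6) therefore maps tuples of Hermitian matrices onto $\mathbb C^{m\times m}$. Facts 1 and 2, applied to this map, give every Jordan block at $\gamma$. ∎

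*Proof of Corollary 3.1.* The matrix $R^{-1}\Phi B\Phi^\top$ is nonzero and strictly lower triangular. Its $m$th power is $R^{-1}\Phi B^m\Phi^\top$, so $B$ is nonzero and nilpotent. It has spectrum $\{0\}$ and is not diagonalizable. Apply Theorem 3.2(a), (b) and Theorem 3.1. ∎

## S4 Proof of Theorem 3.3

Choose an integer $L>1/\tau_0$, and apply Lemma S1.1 with $\varepsilon=1/(C+2)$. We claim that, for distinct classes $A$ and $A'$, the vectors $\{\phi_r:r\in A\}$ and $\{-\phi_r:r\in A'\}$ generate $\mathbb R^K$ as a convex cone.

Otherwise, some unit vector $c$ makes $v_r=c^\top\phi_r$ nonnegative on $A$ and nonpositive on $A'$. Since $|v_r|\ge v_r^2/C$,

$$
\frac LR\sum_{r\in A}v_r\ge\frac{1-\varepsilon}C,\qquad \frac LR\sum_{r\in A'}v_r\le-\frac{1-\varepsilon}C .
$$

Both left sides are within $\varepsilon$ of $c^\top\bar\phi$, which is impossible for our choice of $\varepsilon$. The claim follows.

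Any change of scores can thus be produced by raising values on $A$ and lowering values on $A'$. By fixing one such adjustment for each signed coordinate vector, we make the adjustment a Lipschitz function of the required change.

Draw $\xi$ from $\mathsf P$. Let $H_{ir}(\tau)$ be the right side of (2) on $[\tau_0,1-\tau_0]$, extended by its endpoint values to $[0,1]$. Independently, draw independent uniform variables $V_1,\dots,V_n$. For $r\in A_l$, let $U_{ir}$ be the fractional part of $V_i+l/L$, and start from the values $H_{ir}(U_{ir})$.

At each site, exactly one class has $U_{ir}\ge1-1/L$, and exactly one has $U_{ir}<1/L$. Raise values on the first and lower values on the second so that the score vector becomes $\xi_i$. Call the result $Y_i$. It is bounded if $\xi$ is.

Each $Y_j$ is a function of $(\xi,V_j)$. Hence $U_{ir}$ is uniform and independent of $\widetilde Y_i$, while $H_{ir}$ is determined by $\widetilde Y_i$. Fix $\tau\in[\tau_0,1-\tau_0]$ and $\tau'\in(1/L,\tau)$. By construction,

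$$
U_{ir}\le\tau\ \Rightarrow\ Y_{ir}\le H_{ir}(\tau),\qquad U_{ir}\ge\tau'\ \Rightarrow\ Y_{ir}\ge H_{ir}(\tau').
$$

Therefore $H_{ir}(\tau')\le Q_\tau(Y_{ir}\mid\widetilde Y_i)\le H_{ir}(\tau)$. Letting $\tau'\uparrow\tau$ proves (2). ∎

## S5 Proof of Proposition 4.1

The coefficients of $x_j^2$ and of $x_jx_k$, $j\ne k$, in (5) give

$$
d_j+\sum_ic_iw_{ij}^2=0,\qquad b_jw_{jk}+b_kw_{kj}+2\sum_ic_iw_{ij}w_{ik}=0. \tag{S7}
$$

It suffices to show that $c=0$.

(a) If there are no cycles of length three or four, two neighbors of $i$ are nonadjacent and have no other common neighbor. Then (S7) gives $c_i=0$. In a rook grid, the same argument applies to two opposite neighbors of any noncorner site. The two neighbors of a corner are nonadjacent, and their only other common neighbor is not a corner. Thus $c_i=0$ at the corners too.

(b) Take $\ell$ larger than four times the largest absolute coordinate in $\mathcal N$. Let $v_-$ and $v_+$ be the lexicographic extremes of $\mathcal N\cup\{0\}$. No other ordered pair in this set has the same difference modulo $\ell$. Apply (S7) to $j=i+v_-$ and $k=i+v_+$. If neither extreme is zero, this gives $c_i=0$. Otherwise it gives $b_i=0$ for all $i$, and repeating the argument with the two extremes of $\mathcal N$ gives $c_i=0$.

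(c) Rescaling rows does not affect Assumption 2. Put positive weights on the cycle and zero weights elsewhere, with different products in the two directions around the cycle. By the argument in (a), $c=d=0$. The remaining equations $b_iw_{i,i+1}+b_{i+1}w_{i+1,i}=0$ force $b=0$. All $3n$ forms in (5) are thus linearly independent for these weights. Some minor of their coefficient matrix is therefore a nonzero polynomial in the weights, and its zero set has measure zero. ∎

## References

Ali, A., Kolter, J. Z. and Tibshirani, R. J. (2016), 'The multiple quantile graphical model', *Advances in Neural Information Processing Systems* 29.

Arnold, B. C., Castillo, E. and Sarabia, J. M. (1999), *Conditional Specification of Statistical Models*, Springer, New York.

Besag, J. (1974), 'Spatial interaction and the statistical analysis of lattice systems', *Journal of the Royal Statistical Society, Series B* 36, 192–236.

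Fidan, E., Beyaztas, U. and Bandyopadhyay, S. (2026), 'Spatial function-on-function quantile regression', arXiv:2608.20919.

Gelfand, A. E. and Vounatsou, P. (2003), 'Proper multivariate conditional autoregressive models for spatial data analysis', *Biostatistics* 4, 11–25.

Gelman, A. and Speed, T. P. (1993), 'Characterizing a joint probability distribution by conditionals', *Journal of the Royal Statistical Society, Series B* 55, 185–188.

Koenker, R. and Xiao, Z. (2006), 'Quantile autoregression', *Journal of the American Statistical Association* 101, 980–990.

Mardia, K. V. (1988), 'Multi-dimensional multivariate Gaussian Markov random fields with application to image processing', *Journal of Multivariate Analysis* 24, 265–284.

Smith, K. T., Solmon, D. C. and Wagner, S. L. (1977), 'Practical and mathematical aspects of the problem of reconstructing objects from radiographs', *Bulletin of the American Mathematical Society* 83, 1227–1270.

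Wang, B. and Wang, R. (2016), 'Joint mixability', *Mathematics of Operations Research* 41, 808–826.

Wang, L., Huang, D., Lan, W. and Tsai, C.-L. (2026), 'Quantile social autoregressive model', arXiv:2610.00933.
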